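# On the number of equilibria of bilinearly coupled Nash games in Hilbert spaces under vanishing Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many variational equilibria a game in Hilbert spaces typically has when the weight $\gamma$ of its Tikhonov terms tends to zero. The players have separate bounded, closed, convex feasible sets and interact bilinearly. We assume that the coupling is Hilbert–Schmidt and that the players' own costs are convex up to trace-class quadratic forms, and we add a Gaussian linear term with a covariance adapted to these operators. For two players and every $\gamma>0$, the number of equilibria is almost surely odd. Its mean has an explicit bound that is independent of $\gamma$ and of the shape of the feasible sets. Neither operator class can be enlarged. For quadratic two-player games that factor through a compact operator $\iota$, the threshold is the Schatten condition $\iota\in\mathfrak S_4$ for convex players and $\iota\in\mathfrak S_2$ in general. For any number of players and every $\gamma\ge0$, we show that sufficiently strong noise makes the equilibrium, with high probability, unique and the only stationary point of the unregularized Nikaido–Isoda merit function.

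**KEYWORDS**
Nash equilibrium problems; infinite-dimensional spaces; Nikaido–Isoda function; number of equilibria; Schatten classes; Gaussian measures

**AMS CLASSIFICATION**
91A10; 90C48; 49J40; 47B10; 60G15

## 1. Introduction

This work is concerned with counting equilibria of games with infinite-dimensional strategy spaces. Ulbrich and Wachter [18] study objective functions
$$\theta_i(u)=\tilde\theta_i(\iota_1u^1,\dots,\iota_Nu^N)+\tfrac\gamma2\|u^i\|^2,\qquad\gamma\ge0,$$
with compact operators $\iota_i$. They prove that variational equilibria (VE) exist on every nonempty, bounded, closed, convex set, and they relate them to zeros of regularized Nikaido–Isoda merit functions. Their existence proof depends neither on the size of $\gamma$ nor on the decay of the singular values $s_k(\iota_i)$. We ask whether the *number* of VE does. For which operators $\iota_i$ does this number stay bounded, for typical data, as $\gamma\downarrow0$?

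Generic finite games have an odd number of equilibria [7, 22]. Mean numbers of equilibria have been computed for random payoff matrices [12] and for Gaussian vector fields [5, 11], and they can grow exponentially with the dimension. In infinite dimensions, the Sard–Smale theorem [17] gives generic finiteness for smooth proper Fredholm maps of index zero, but no bound. The degree theory on Wiener space [6, 14, 19] expresses the mean number of solutions through a Carleman–Fredholm determinant. For convex players with a Hilbert–Schmidt coupling $K$, the standard estimate of this determinant is $\exp(\|K\|_{\mathfrak S_2}^2/2\gamma^2)$, which degenerates as $\gamma\downarrow0$. For affine control problems without a Tikhonov term, generic linear perturbations give a unique global minimizer [3], but this does not restrict the other stationary points.

We answer the question for quadratic two-player games with separate constraints (Corollary 5.2). Here "typical" is meant in the translation invariant sense of [10]. The mean number of VE stays bounded for all such games with convex players if and only if
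$$\sum_k s_k(\iota_1)^2s_k(\iota_2)^2<\infty .$$
Without convexity, the condition is that both $\iota_i$ are Hilbert–Schmidt. For distributed control of the heat equation, the first condition admits space dimensions up to five, and the second only dimension one. The gain can be destroyed by a shared constraint.

The main estimate is Theorem 3.1, which also allows non-quadratic own costs. We write the coupling as the average of four weighted zero-sum couplings. Each of these produces at most one equilibrium, and together they dominate the integrand in the area formula that counts the equilibria of the original game.

Theorem 4.1 treats any number of players and includes $\gamma=0$, but requires noise that is strong relative to the coupling. It gives, with high probability, uniqueness, an error bound, and a descent property of the merit function. In contrast to [15], no monotonicity is assumed. The proof combines the contact set method from elliptic theory [2] with a standard decoupling argument [20].

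Section 2 fixes the setting. The counting theorem is proved in Section 3 and the uniqueness theorem in Section 4. Section 5 shows that the assumptions are sharp, using a lemma from Appendix A.

## 2. Preliminaries

Let $U_1,\dots,U_N$ be separable real Hilbert spaces, and let $U=\Pi_iU_i$ have inner product $(\cdot,\cdot)$. Player $i$ minimizes
$$\theta_i(u)=\varphi_i(u^i)+\sum_{j\ne i}(u^i,K_{ij}u^j)+\tfrac\gamma2\|u^i\|^2-(b^i,u^i)\tag{1}$$
with respect to $u^i$. Here $\varphi_i$ is continuously differentiable, $\gamma\ge0$, $b\in U$, and $K=(K_{ij})$ is a bounded operator with $K_{ii}=0$. Put $\varphi(u)=\sum_i\varphi_i(u^i)$. The set $\mathcal E_\gamma(b)$ of VE on a convex set $\mathcal X$ consists of all $u\in\mathcal X$ with
$$(\nabla\varphi(u)+\gamma u+Ku-b,\,v-u)\ge0\qquad\forall\,v\in\mathcal X.\tag{2}$$
As in [18], for $\alpha\ge0$ and compact operators $\iota_i:U_i\to H_i$ into Hilbert spaces, define
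$$\Psi_\alpha(u,v)=\sum_i\Big[\theta_i(u)-\theta_i(v^i,u^{-i})-\tfrac\alpha2\|\iota_i(v^i-u^i)\|^2\Big],\qquad V_\alpha(u)=\sup_{v\in\mathcal X}\Psi_\alpha(u,v).$$
Every zero of $V_\alpha$ in $\mathcal X$ is a VE, and the converse holds if $\Psi_\alpha(u,\cdot)$ is concave [18, Theorem 4.3]. Our results therefore also count zeros of these merit functions.

**Assumption 2.1.** There are $R>0$, $L\ge0$, and an injective, positive, trace-class operator $Q=\operatorname{diag}(Q_1,\dots,Q_N)$ such that

(A1) $\mathcal X=\Pi_i\mathcal X_i$ is nonempty, closed, and convex, and $\|u\|\le R$ on $\mathcal X$,

(A2) $KK^*\preceq Q$ and $K^*K\preceq Q$,

(A3) $\varphi+\frac L2(Q\cdot,\cdot)$ is convex on $\mathcal X$.

*Remark 1.* Such $Q$ and $L$ exist if and only if $K$ is Hilbert–Schmidt and each $\varphi_i+\frac12(C_i\cdot,\cdot)$ is convex on $\mathcal X_i$ for some trace-class $C_i\succeq0$. Indeed, take $L=1$, and let $Q$ be the sum of $N$ times the block diagonal of $KK^*+K^*K$, of $\operatorname{diag}(C_i)$, and of any injective, positive, block diagonal trace-class operator.

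In Sections 3 and 4, $b$ has the Gaussian law $\mathcal N(b_0,\sigma^2Q)$, with arbitrary $b_0\in U$ and $\sigma>0$. The estimates involve only
$$r=R/\sigma,\qquad\ell=Lr\sqrt{\operatorname{tr}Q}.$$
We absorb $b_0$ into $\varphi$, replace $u$ by $u/\sigma$, and divide the costs by $\sigma^2$. This leaves $K,Q,L,\gamma$ unchanged. In the proofs we may thus assume that $R=r$ and that $b$ has the law $\mu=\mathcal N(0,Q)$.

Let $\delta_{\mathcal X}$ be the indicator function of convex analysis, and set
$$f=\varphi+\tfrac\gamma2\|\cdot\|^2+L(Q\cdot,\cdot)+\delta_{\mathcal X},\qquad M=K-2LQ .$$
Then (2) is equivalent to
$$b-Mu\in\partial f(u).\tag{3}$$
The function $f$ is *admissible*. By this we mean that it is proper and lower semicontinuous, has the form $\sum_if_i(u^i)$, has its domain in the ball of radius $r$, and that $f-\frac L2(Q\cdot,\cdot)$ is convex. Since $M$ is compact, the solution map of (3) has a closed graph when this ball carries its compact metrizable weak topology. Hence the number of solutions is a Borel function of $b$.

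If $f$ is strongly convex, then $x=\nabla f^*$ is Lipschitz continuous, $\|x(p)\|\le r$, and $x^i(p)$ depends only on $p^i$. For an operator $\Lambda$ we write
$$T_\Lambda(p)=p+\Lambda x(p).$$
The map $x$ is a bijection from $T_M^{-1}(b)$ onto the solution set of (3).

We next describe the truncation to finite dimensions. Let $P_m$ be the orthogonal projection onto the span of the first $m$ eigenvectors of each $Q_i$. On $P_mU$, the operators $P_mKP_m$ and $P_mQP_m$ satisfy (A2), and
$$f_m(w)=\inf\{f(u):P_mu=w\}$$
is admissible. The infimum is attained when it is finite. Strong convexity passes from $f$ to $f_m$, and in that case $\nabla f_m^*=P_mx|_{P_mU}$.

Finally, suppose that $\dim U<\infty$ and that $f$ is admissible and strongly convex. We call this the *finite-dimensional setting*. Put $\langle p,p'\rangle_Q=(Q^{-1}p,p')$, with norm $|\cdot|_Q$, so that $\mu$ has a density $\rho(p)\propto\exp(-\frac12|p|_Q^2)$. The derivative $Z=x'(p)$ exists almost everywhere. It is symmetric, positive semidefinite, and block diagonal. Write $\hat\Lambda=Z^{1/2}\Lambda Z^{1/2}$.

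Admissibility gives $(p-p',\Delta)\ge L(Q\Delta,\Delta)$ for $\Delta=x(p)-x(p')$, and hence $Z\succeq LZQZ$. Together with (A2), this yields
$$\|Q^{-1/2}K\|\le1,\qquad\|Q^{-1/2}K^*\|\le1,\qquad0\preceq L\hat Q\preceq I.\tag{4}$$
The area formula for Lipschitz maps [4, Chapter 3] states that, for Borel sets $G$ and Borel functions $F\ge0$,
$$\int\#\big(G\cap T_\Lambda^{-1}(b)\big)F(b)\,db=\int_G|\det(I+\hat\Lambda)|\,F(T_\Lambda p)\,dp.\tag{5}$$

## 3. The number of equilibria for two players

**Standing Assumption.** Assumption 2.1 holds and $N=2$.

**Theorem 3.1.** *Let $\gamma>0$, or let $\gamma=0$ and $\dim U<\infty$. Then $\#\mathcal E_\gamma(b)$ is almost surely finite and odd, and*
$$\mathbb E\,\#\mathcal E_\gamma(b)\le\exp(3r^2+2\ell).$$
*In particular, if both $\varphi_i$ are convex, the mean is at most $\exp(3R^2/\sigma^2)$.*

We first prove the estimate in finite dimensions and then transfer it by a degree argument.

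### 3.1. Comparison with zero-sum games

**Proposition 3.2.** *In the finite-dimensional setting, $\int\#T_M^{-1}(b)\,d\mu(b)\le\exp(3r^2+2\ell)$.*

*Proof.* Write $A=K_{12}$ and $B=K_{21}$. The operator $K$ is the arithmetic mean of
$$K_1=\begin{pmatrix}0&5A\\-A^*&0\end{pmatrix},\quad K_2=\begin{pmatrix}0&-A\\A^*&0\end{pmatrix},\quad K_3=\begin{pmatrix}0&-B^*\\5B&0\end{pmatrix},\quad K_4=\begin{pmatrix}0&B^*\\-B&0\end{pmatrix}.$$

Each map $T_{K_\nu}$ is injective. Indeed, there are $w_1,w_2>0$ such that $\operatorname{diag}(w_1I,w_2I)K_\nu$ is skew. If $T_{K_\nu}p=T_{K_\nu}p'$, then
$$\sum_iw_i\big(p^i-p'^i,\,x^i(p)-x^i(p')\big)=0.$$
Strong convexity of the $f_i$ gives $x(p)=x(p')$, and thus $p=p'$.

Next we compare the Jacobians. Let $\hat A,\hat B$ be the off-diagonal blocks of $\hat K$, and let $J_\nu=\det(I+\hat K_\nu)$. Taking Schur complements, we find
$$J_1\ge J_2=\det(I+\hat A\hat A^*),\qquad J_3\ge J_4=\det(I+\hat B\hat B^*).$$
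By (4), the diagonal blocks of $I+\hat M=I-2L\hat Q+\hat K$ have norm at most one. Fischer's inequality [9, Section 7.8] states that a square matrix $Y$ with block rows $Y_1,Y_2$ satisfies $|\det Y|^2\le\det(Y_1Y_1^*)\det(Y_2Y_2^*)$. Therefore
$$|\det(I+\hat M)|\le(J_2J_4)^{1/2}\le(J_1J_2J_3J_4)^{1/4}.\tag{6}$$

It remains to compare the densities. For $x=x(p)$ and any $a\in U$,
$$\frac14\sum_\nu|a+K_\nu x|_Q^2-|a+Kx|_Q^2=\frac14\sum_\nu|K_\nu x|_Q^2-|Kx|_Q^2=\frac{11}2|Kx|_Q^2+\frac12|K^*x|_Q^2\le6r^2 .$$
Choose $a=p-2LQx$ and put $F(b)=\sup_{\|u\|\le r}\rho(b-2LQu)$. We obtain
$$\rho(T_Mp)\le e^{3r^2}\prod_\nu F(T_{K_\nu}p)^{1/4}.\tag{7}$$

Now (5), (6), (7), Hölder's inequality, and the injectivity of the $T_{K_\nu}$ give
$$\int\#T_M^{-1}(b)\,d\mu(b)\le e^{3r^2}\prod_\nu\Big(\int J_\nu\,F(T_{K_\nu}p)\,dp\Big)^{1/4}\le e^{3r^2}\int F(b)\,db .$$

If $L=0$, then $F=\rho$ and the proof is complete. In general we use the Wills functional inequality ([21]; see also [13]): every bounded centered Gaussian process satisfies
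$$\mathbb E\exp\sup_u\big(\xi_u-\tfrac12\mathbb E\xi_u^2\big)\le\exp\big(\mathbb E\sup_u\xi_u\big).$$
For $\xi_u=2L(b,u)$ with $\|u\|\le r$, the left side is $\int F$, and the right side is at most $e^{2\ell}$. □

### 3.2. Passage to infinite dimensions

*Proof of Theorem 3.1.* Let $\gamma>0$, so that $x$ is $1/\gamma$-Lipschitz. Choose $n$ with $\|(I-P_n)M\|\le\gamma/2$. For $m\ge n$, define
$$\Phi(p)=Mx(p),\qquad\Phi_m(p)=P_mMP_m\,x(P_mp).$$
These maps are uniformly bounded and uniformly Lipschitz, and $\Phi_m\to\Phi$ pointwise. The maps $(I-P_n)\Phi$ and $(I-P_n)\Phi_m$ are $\frac12$-Lipschitz.

Let $\mathcal N_m(b)$ be the number of solutions of $p+\Phi_m(p)=b$. This is the number of solutions of the truncated problem with datum $P_mb$. By Proposition 3.2, $\mathbb E\,\mathcal N_m\le\exp(3r^2+2\ell)$.

Fix $b'=(I-P_n)b$. For $z\in P_nU$, the contraction principle provides a unique solution $\zeta(z)$ of
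$$\zeta=b'-(I-P_n)\Phi(z+\zeta),$$
and $\zeta$ is Lipschitz. The solutions of $T_Mp=b$ correspond bijectively to those of
$$t(z):=z+P_n\Phi(z+\zeta(z))=P_nb .$$
Define $\zeta_m$ and $t_m$ from $\Phi_m$ in the same way. Then
$$\|\zeta_m(z)-\zeta(z)\|\le2\|(\Phi_m-\Phi)(z+\zeta(z))\|\to0 .$$
As the $t_m$ are uniformly Lipschitz, $t_m\to t$ locally uniformly.

By Rademacher's theorem and the area formula, almost every value of $t$ has only preimages at which $t$ is differentiable with invertible derivative. Such preimages are isolated and have local Brouwer degree $\pm1$. Since $t-\mathrm{id}$ is bounded, there are finitely many of them and their degrees sum to one. Their number is therefore odd. By stability of the degree, $t_m$ has at least as many preimages of this value for all large $m$.

The vector $P_nb$ has a density and is independent of $b'$. Hence, almost surely, $\#\mathcal E_\gamma(b)$ is finite, odd, and at most $\liminf_m\mathcal N_m(b)$. Fatou's lemma gives the bound.

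Now let $\gamma=0$ and $\dim U<\infty$. If $L>0$, then $f$ is strongly convex, so Proposition 3.2 and the degree argument apply directly to $T_M$. If $L=0$, then (A3) holds for every $L>0$, and we let $L\downarrow0$. □

*Remark 2.* Consider a bimatrix game whose payoff matrices have spectral norm at most one, and give every pure action an independent $\mathcal N(0,\sigma^2)$ bonus. With $Q=I$ and $R=\sqrt2$, the mean number of Nash equilibria is at most $e^{6/\sigma^2}$, whatever the number of actions.

*Remark 3.* The order $r^2$ in the exponent is optimal. Take $U_i=\mathbb R^n$, $Q=I$, $A=B=-I$, $\varphi=0$, $\gamma=0$, $b\sim\mathcal N(0,I)$, and $\mathcal X_i=[-a,a]^n$ with $2na^2=r^2$. Almost surely, coordinate $k$ has three equilibria if $|b^1_k|,|b^2_k|<a$, and one otherwise. As $n\to\infty$, the mean number of equilibria tends to $e^{2r^2/\pi}$, and the probability of uniqueness tends to $e^{-r^2/\pi}$.

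*Remark 4.* Fix a sequence $\gamma_n\downarrow0$. By Fatou's lemma, almost surely only finitely many points are weak limits of sequences $u_n\in\mathcal E_{\gamma_n}(b)$. By merging players, Theorem 3.1 also covers $N$ players whose coupling graph is bipartite. We have not proved that the whole set $\mathcal E_0(b)$ is almost surely finite in infinite dimensions, nor that the bound on the mean extends to all coupling graphs. The next section covers both situations when the noise is strong.

## 4. Uniqueness and the Nikaido–Isoda merit function

**Standing Assumption.** Assumption 2.1 holds with $L>0$. The number of players and $\gamma\ge0$ are arbitrary.

**Theorem 4.1.** *There is an absolute constant $c_0$ such that, with probability at least $1-c_0(r^2+\ell)$, the following statements hold.*

1. *The game has exactly one VE $u$, and $u$ is a Nash equilibrium.*
2. *$V_0(v)\ge2L\|Q^{1/2}(v-u)\|^2$ for all $v\in\mathcal X$.*
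3. *$V_0(v+\tau(u-v))\le(1-\frac\tau2)V_0(v)$ for all $v\in\mathcal X$ and $\tau\in[0,1]$.*

On this event, $u$ is the only zero of each $V_\alpha$ in $\mathcal X$, and $V_0$ has a feasible descent direction at every other point. For convex $\varphi_i$ we may let $L\downarrow0$ and obtain uniqueness with probability at least $1-c_0r^2$. By Remark 3, this order is optimal.

Put $S=3(K+K^*)-18LQ$. We call $u\in\operatorname{dom}f$ a *contact point for $b$* if all $v\in\operatorname{dom}f$ satisfy, with $\Delta=v-u$,
$$D:=f(v)-f(u)-(b-Mu,\Delta)\ge0,\qquad D+\tfrac12(S\Delta,\Delta)\ge0.\tag{8}$$
The set $\mathcal B$ of those $b$ that have a contact point is closed, by weak compactness and the compactness of $M$ and $S$. We show that a contact point has properties 1–3 and that $\mathcal B$ has large measure.

**Proposition 4.2.** *For admissible $f$, a contact point $u$ for $b$ is the only solution of (3). For the game (1), it has properties 1–3 of Theorem 4.1.*

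*Proof.* Write $k=(K\Delta,\Delta)$ and $q=(Q\Delta,\Delta)$. The inequalities (8) give
$$D+3k\ge9Lq,\qquad D+k\ge3Lq.\tag{9}$$
Since $D\ge0$ for all $v$, the point $u$ solves (3). If $v$ is any solution, then $f(v)-f(u)\le(b-Mv,\Delta)$, which reads $D+k\le2Lq$. By (9), $q=0$, and so $v=u$.

For the game (1), direct calculation gives
$$\Psi_0(u,v)=Lq-D,\qquad\Psi_0(v,u)=D+k-Lq.$$
If only one player deviates, then $k=0$, and (9) yields $\Psi_0(u,v)\le0$. Thus $u$ is a Nash equilibrium, and $V_0(u)=0$ because $\mathcal X$ is a product. For arbitrary $v\in\mathcal X$, we get $V_0(v)\ge\Psi_0(v,u)\ge2Lq$, which is part 2.

For part 3, note that
$$V_0(v)-(Kv,v)+L(Qv,v)=f(v)-(b,v)+\sup_{w\in\mathcal X}\big[(b-Kv,w)-\varphi(w)-\tfrac\gamma2\|w\|^2\big]$$
is convex in $v$. Hence
$$V_0(v+\tau(u-v))\le(1-\tau)V_0(v)+\tau(1-\tau)(Lq-k).$$
By (9), $2(Lq-k)\le D+k-Lq\le V_0(v)$. The claim follows since $(1-\tau)(1+\frac\tau2)\le1-\frac\tau2$. □

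In the next two propositions, expectations refer to $p\sim\mu$, and $x=x(p)$.

**Proposition 4.3.** *In the finite-dimensional setting, let $\Lambda$ have zero diagonal blocks, let $\|Q^{-1/2}\Lambda\|\le\beta$, and let $\kappa\in\mathbb R$. Then*
$$\mathbb E\exp\langle p,(\Lambda+\kappa LQ)x\rangle_Q\le\exp(16\beta^2r^2+|\kappa|\ell+\kappa^2\ell^2).$$

*Proof.* We decouple as in [20, Section 6.1]. Let $\Pi$ be the projection onto the components of a uniformly random set of players. Since the diagonal blocks vanish,
$$\langle p,\Lambda x\rangle_Q=4\,\mathbb E_\Pi\langle\Pi p,\Lambda(I-\Pi)x\rangle_Q .$$
Given $\Pi$ and $(I-\Pi)p$, the last inner product is a centered Gaussian variable with variance at most $\beta^2r^2$. Jensen's inequality gives $\mathbb E\exp(2\langle p,\Lambda x\rangle_Q)\le\exp(32\beta^2r^2)$.

Further, $|\langle p,Qx\rangle_Q|\le r\|p\|$, and Gaussian concentration [1, Theorem 5.5] gives
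$$\mathbb Ee^{t\|p\|}\le\exp\big(t\sqrt{\operatorname{tr}Q}+\tfrac{t^2}2\operatorname{tr}Q\big)\qquad(t\ge0).$$
Take $t=2|\kappa|Lr$ and combine the two bounds by the Cauchy–Schwarz inequality. □

**Proposition 4.4.** *In the finite-dimensional setting, $\mu(\mathcal B)\ge1-c_0(r^2+\ell)$.*

*Proof.* We may assume $\eta:=r^2+\ell\le1$. The letter $c$ denotes absolute constants. Let $G$ be the closed set of all $p$ such that $u=x(p)$ satisfies
$$f(v)-f(u)-(p,v-u)+\tfrac12(S(v-u),v-u)\ge0\qquad\forall\,v.\tag{10}$$
For $p\in G$, the point $x(p)$ is a contact point for $T_Mp$. Thus $T_M(G)\subset\mathcal B$, and $T_M$ is injective on $G$ by Proposition 4.2.

*Step 1: the measure of $G$.* Given $b$, let $u$ be a global minimizer of $f+\frac12(S\cdot,\cdot)-(b,\cdot)$. Then $p=b-Su$ lies in $\partial f(u)$, and minimality is exactly (10). Hence $T_S(G)=U$.

Let $x$ be differentiable at $p\in G$, and insert $v=x(p+tw)$ into (10). We have
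$$f(v)-f(u)-(p,v-u)=t(w,v)+f^*(p)-f^*(p+tw)=\tfrac{t^2}2(Zw,w)+o(t^2).$$
It follows that $Z+ZSZ\succeq0$, and so $\hat S\succeq-I$. Since $\hat K$ has zero diagonal blocks, $\operatorname{tr}\hat S=-18L\operatorname{tr}\hat Q\le0$. Consequently
$$0\le\det(I+\hat S)\le e^{\operatorname{tr}\hat S}\le1 .$$
By (5), the Cauchy–Schwarz inequality, and Proposition 4.3,
$$1\le\int_Ge^{-\langle p,Sx\rangle_Q}\,d\mu\le\mu(G)^{1/2}e^{c\eta}.$$
Thus $\mu(G)\ge1-c\eta$.

*Step 2: the Jacobian of $T_M$ on $G$.* Let $K_s=\frac12(K+K^*)$. The symmetric part of $\hat M$ is
$$W=\hat K_s-2L\hat Q=\tfrac16\hat S+L\hat Q\succeq-\tfrac16I .$$
If the symmetric part of a real matrix is positive definite, then the determinant of the matrix is at least that of its symmetric part [9, Section 7.8]. Moreover, $\log(1+t)\ge t-t^2$ for $t\ge-\frac16$. Using $\operatorname{tr}\hat K_s=\operatorname{tr}(\hat K_s\hat Q)=0$ and (4), we obtain
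$$\log\det(I+\hat M)\ge\operatorname{tr}W-\operatorname{tr}W^2\ge-\Theta,\qquad\Theta:=\operatorname{tr}\hat K_s^2+6L\operatorname{tr}\hat Q\ge0 .$$

*Step 3: the mean of $\Theta$.* Put $\bar Z=\mathbb EZ$. Gaussian integration by parts gives $\bar ZQ=\mathbb E[xp^\top]$. Hence $L\,\mathbb E\operatorname{tr}\hat Q=L\,\mathbb E(p,x)\le\ell$.

The diagonal blocks of $Z$ are independent, and those of $K_s$ vanish. Therefore
$$\mathbb E\operatorname{tr}\hat K_s^2=\operatorname{tr}\big[(K_s\bar Z)^2\big]\le\|Q^{-1/2}K_s\bar ZQ^{1/2}\|_{\mathfrak S_2}^2=\big\|\mathbb E\big[(Q^{-1/2}K_sx)(Q^{-1/2}p)^\top\big]\big\|_{\mathfrak S_2}^2 .$$
The coordinates of $Q^{-1/2}p$ are orthonormal in $L^2(\mu)$. By Bessel's inequality, the right side is at most $\mathbb E|K_sx|_Q^2\le r^2$. So $\mathbb E\Theta\le6\eta$.

*Step 4: conclusion.* We have $|Mx|_Q\le r+2\ell$. By (5), Step 2, the Cauchy–Schwarz inequality, and Proposition 4.3,
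$$\mu(\mathcal B)\ge e^{-c\eta}\int_Ge^{-\Theta-\langle p,Mx\rangle_Q}\,d\mu\ge e^{-c\eta}\Big(\int_Ge^{-\Theta/2}\,d\mu\Big)^2 .$$
By Steps 1 and 3, the last integral is at least $\mu(G)-\frac12\mathbb E\Theta\ge1-c\eta$. □

*Proof of Theorem 4.1.* Truncate the strongly convex admissible function $f+\frac1m\|\cdot\|^2$ to $P_mU$, and let $\mathcal B_m\subset P_mU$ be the corresponding set of data with a contact point. By Proposition 4.4, with probability at least $1-c_0(r^2+\ell)$ we have $P_mb\in\mathcal B_m$ for infinitely many $m$.

Fix such a $b$. Write the contact points as $P_mu_m$, where $u_m\in\mathcal X$ attains the infimum defining the truncation. For $v\in\mathcal X$, put $\Delta_m=P_m(v-u_m)$. Testing (8) with $P_mv$ gives, for $\vartheta\in\{0,1\}$,
$$f(v)+\tfrac{r^2}m-f(u_m)-(b-MP_mu_m,\Delta_m)+\tfrac\vartheta2(S\Delta_m,\Delta_m)\ge0 .$$
Along a subsequence, $u_m$ and $P_mu_m$ converge weakly to the same point $u\in\mathcal X$. The operators $M$ and $S$ are compact, and $f$ is weakly lower semicontinuous. Hence $u$ satisfies (8), and Proposition 4.2 completes the proof. □

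## 5. Sharpness and the Schatten class thresholds

We now drop Assumption 2.1 and show that outside its operator classes no choice of noise, Gaussian or otherwise, can give the preceding conclusions.

**Theorem 5.1.** *Let $N=2$, and consider one of the following cases.*

1. *$\varphi=0$, and $K_{12}=K_{21}^*$ is compact but not Hilbert–Schmidt.*
2. *$K=0$, $\varphi_2=0$, and $\varphi_1=-\frac12(C\cdot,\cdot)$, where $C\succeq0$ is compact but not of trace class.*
3. *$\varphi=0$, and $K_{12}=K_{21}^*$ is compact but not of trace class.*

*Then there is a compact convex set $\mathcal X$, which is a product in cases 1 and 2 and a shared constraint in case 3, with the following property. For every Borel probability measure $\nu$ on $U$ there is $b_0\in U$ such that, for $\nu$-almost every $b$, the set $\mathcal E_0(b_0+b)$ is uncountable and $\#\mathcal E_\gamma(b_0+b)\to\infty$ as $\gamma\downarrow0$.*

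*Proof.* In cases 1 and 3, take a singular value decomposition with signs chosen so that $K_{12}e_k'=-s_ke_k$ and $K_{21}e_k=-s_ke_k'$. In case 2, let $Ce_k=s_ke_k$ with $s_k>0$. Write $b^1_k=(b^1,e_k)$ and $b^2_k=(b^2,e'_k)$. Let $(a_k)$ be given by Lemma A.1, with $d=2$ in case 1 and $d=1$ otherwise. With $|y_k|,|y'_k|\le a_k$, define $\mathcal X$ and $\beta_k$ as follows.

1. $\mathcal X$ consists of all $(\sum y_ke_k,\sum y'_ke'_k)$, and $\beta_k=(b^1_k,b^2_k)\in\mathbb R^2$.
2. $\mathcal X$ consists of all $(\sum y_ke_k,0)$, and $\beta_k=b^1_k$.
3. $\mathcal X$ consists of all $(\sum y_ke_k,\sum y_ke'_k)$, and $\beta_k=\frac12(b^1_k+b^2_k)$.

In each case, (2) splits into independent variational inequalities on the cubes $[-a_k,a_k]^d$. Each has a solution by Brouwer's theorem. If $|\beta_k|_\infty\le(s_k-\gamma)a_k$, then both corners $\pm a_k(1,\dots,1)$ are solutions.

Both assertions therefore hold whenever $|\beta_k|_\infty<s_ka_k$ for infinitely many $k$. The map $b\mapsto(\beta_k)$ is a bounded linear surjection onto $\ell^2(\mathbb R^d)$, so it remains to apply Lemma A.1 to the image of $\nu$. □

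We return to the question of the introduction. Given compact operators $\iota_i:U_i\to H_i$, a *quadratic game* has the objective functions
$$\tilde\theta_i(\iota_1u^1,\iota_2u^2)+\tfrac\gamma2\|u^i\|^2-(b^i,u^i),\qquad i=1,2,$$
with continuous quadratic polynomials $\tilde\theta_i$ and a feasible set as in (A1). It is *player-convex* if each $\tilde\theta_i$ is convex in its $i$-th argument. It is *tame* if there is a Borel probability measure $\nu$ on $U$ with
$$\sup_{\gamma>0}\int\#\mathcal E_\gamma(b_0+b)\,d\nu(b)<\infty\qquad\forall\,b_0\in U.$$

**Corollary 5.2.**

1. *All player-convex quadratic games are tame if and only if $\sum_ks_k(\iota_1)^2s_k(\iota_2)^2<\infty$.*
2. *All quadratic games are tame if and only if $\iota_1$ and $\iota_2$ are Hilbert–Schmidt.*

*Proof.* Up to terms that do not depend on $u^i$, the objective functions have the form (1) with $K_{ij}=\iota_i^*A_{ij}\iota_j$ and $\nabla^2\varphi_i=\iota_i^*A_{ii}\iota_i$, where the $A_{ij}$ are bounded. Horn's inequality $\sum_ks_k(YY')^2\le\sum_ks_k(Y)^2s_k(Y')^2$ [16, Chapter 1] shows that $K$ is Hilbert–Schmidt under either condition. In part 1 the $\varphi_i$ are convex. In part 2 they are convexified by the trace-class operators $\|A_{ii}\|\iota_i^*\iota_i$. Sufficiency now follows from Remark 1 and Theorem 3.1.

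For necessity in part 1, let $A_{12}=A_{21}^*$ be the partial isometry that matches the left singular vectors of $\iota_2$ with those of $\iota_1$. Then $s_k(K_{12})=s_k(\iota_1)s_k(\iota_2)$, and case 1 of Theorem 5.1 applies. In part 2, use case 2 with $C=\iota_i^*\iota_i$, relabeling the players if necessary. By Fatou's lemma, the resulting games are not tame. □

*Remark 5.* Let $\iota_1=\iota_2=\iota$ be the control-to-state operator of the heat equation on $L^2((0,1)\times\Omega)$, with zero initial and Dirichlet data and a bounded smooth domain $\Omega\subset\mathbb R^d$. Separation of variables shows that its singular values are comparable to $(\lambda_k^2+m^2)^{-1/2}$ for $k,m\ge1$, where $\lambda_k\asymp k^{2/d}$ are the Dirichlet eigenvalues. Thus $\iota\in\mathfrak S_4$ exactly for $d\le5$, and $\iota\in\mathfrak S_2$ exactly for $d=1$. In particular, two-player tracking games with control constraints, cf. [8], are tame for $d\le5$, with arbitrary observation domains.

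## Appendix A. A translation lemma

**Lemma A.1.** *Let $d\in\{1,2\}$, and let $s_k>0$ satisfy $s_k\to0$ and $\sum_ks_k^d=\infty$. There is a nonnegative sequence $a\in\ell^2$ with the following property. For every Borel probability measure $\nu$ on $\ell^2(\mathbb R^d)$ there is $t\in\ell^2(\mathbb R^d)$ such that, for $\nu$-almost every $\beta$,*
$$|t_k+\beta_k|_\infty<s_ka_k\quad\text{for infinitely many }k.$$

*Proof.* Choose disjoint finite index sets $I_j$, $j\ge1$, on which $s_k\le1$, such that $\Sigma_j:=\sum_{k\in I_j}s_k^d\ge4^j$. For $k\in I_j$, put $w_k=s_k^d/\Sigma_j$ and $a_k=2^{-j}\sqrt{w_k}$. Put $a_k=0$ for all other $k$.

Let $\nu$ be given. Since $\sum_{k\in I_j}|\beta_k|^2\to0$ for every $\beta$, there are $j_1<j_2<\cdots$ such that
$$\sum_{k\in I_{j_m}}|\beta_k|^2\le\tfrac12\,4^{-m}\tag{11}$$
fails with probability at most $2^{-m}$. For almost every $\beta$, (11) then holds for all large $m$.

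For $k\in I_{j_m}$, put $c_k=2^{-m}\sqrt{w_k}$, and choose the $t_k$ independently and uniformly in $[-2c_k,2c_k]^d$. Put $t_k=0$ for all other $k$. Then $t\in\ell^2(\mathbb R^d)$.

Fix $\beta$ and $m$ with (11). The indices $k\in I_{j_m}$ with $|\beta_k|\le c_k$ have total weight $\sum w_k\ge\frac12$. For each of them, $s_ka_k\le c_k$, and so
$$\mathbb P\big(|t_k+\beta_k|_\infty<s_ka_k\big)=\Big(\frac{s_ka_k}{2c_k}\Big)^d\ge4^{-j_m}s_k^d\ge w_k .$$
For almost every $\beta$, these probabilities thus have a divergent sum. By the second Borel–Cantelli lemma, infinitely many of the events occur for almost every $t$. Fubini's theorem provides one $t$ that works for $\nu$-almost every $\beta$. □
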